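# Makespan Scheduling at Cross-Docks with Few Walls and Small Crews: An Approximation Scheme and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

At a cross-dock, the time needed to unload a trailer depends on its door. Trailer scheduling is therefore usually modeled as unrelated machine scheduling, which has no polynomial-time approximation scheme unless P = NP. This paper shows that the geometry of the building removes that barrier. We study the model of Ojha and Erera, in which unloading times are sums of travel times and crews come from a shared workforce. We assume that the unloading doors lie on a fixed number of straight walls, and that crews have bounded size and concave speed-up. For every fixed $\varepsilon>0$, we minimize makespan with arrival times within a factor $1+\varepsilon$, using no additional workers. The running time is $n^{O(\log 2W)}$ times a polynomial, where $n$ is the number of trailers and $W$ is the ratio of the largest to the smallest number of shipments on a trailer. For trailers of bounded capacity, this is a polynomial-time approximation scheme with arbitrarily many doors, trailers and workers. When all trailers are present at the start, the method also approximates the largest deadline violation, up to a small fraction of the horizon. Under the Exponential Time Hypothesis, the logarithm in the exponent is necessary, even for a single wall and an unlimited workforce.

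*Key words*: cross-docking, trailer scheduling, workforce constraints, approximation schemes, unrelated machines

## 1. Introduction

Less-than-truckload carriers re-sort freight at cross-docks. An inbound trailer is backed into an unloading door, and a small crew drives its pallets one at a time to the loading doors of their destinations. The terminal manager chooses a door, a start time and a crew size for every trailer. Trailers compete both for well-placed doors and for workers.

Ojha and Erera formalize these decisions as the cross-dock trailer scheduling problem with workforce constraints (XDTS-W), and solve it by dynamic discretization discovery. Their method works well when arrivals are spread out. When every trailer is in the yard at the start, both it and a commercial solver report optimality gaps above 70% after an hour. This raises a basic question: can provably near-optimal unloading schedules be computed efficiently for large cross-docks?

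The usual machine scheduling view suggests that they cannot, because the doors are unrelated machines. That view ignores where the processing times come from. They are sums of distances, measured from doors along a few walls. The contributions of this paper are as follows.

1. We give a $(1+\varepsilon)$-approximation for makespan with arrival times, for a fixed number of walls and a fixed maximum crew size with concave speed-up (Theorem 1). It respects the workforce limit exactly, and it runs in polynomial time when $W$ is bounded. For comparison, Ojha and Erera study an L-shaped dock with crews of at most three and $W\le2$.
2. We derive guarantees for outbound deadlines in two cases: all trailers are present at the start, or every trailer takes at least a fixed fraction of the horizon (Corollary 1).
3. We show that, under the Exponential Time Hypothesis (ETH), the quasi-polynomial running time for unbounded $W$ is optimal up to the constant in the exponent (Theorem 2).

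The constants in the algorithm are very large, so these are complexity results and not a replacement for integer programming. We also do not approximate the *sum* of deadline violations; Section 3.2 explains why.

Section 2 reviews related work, and Section 3 states the model and results. Section 4 develops the algorithm, Section 5 presents the lower-bound construction, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

**Trailer Scheduling with Workers.** Boysen, Briskorn, and Tschöke (2013) schedule trailers against fixed outbound departures. Tadumadze et al. (2019) and Ojha and Erera add crew sizing, and their exact methods have no polynomial running time bound. For unrelated machines with a shared resource that speeds up jobs, Grigoriev, Sviridenko, and Uetz (2007) give a 3.75-approximation for makespan without arrival times. To our knowledge, this is the best published guarantee that applies to the present model.

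Jansen, Maack, and Rau (2019) obtain an asymptotic scheme for identical machines. Deppert et al. (2022) treat the case in which each job has a prescribed door and needs one worker. Their schemes require a constant workforce or additional workers.

**Structured Unrelated Machines.** Lenstra, Shmoys, and Tardos (1990) give a 2-approximation for unrelated machines and prove that ratios below $3/2$ are NP-hard. Azar, Panigrahi, and Vardi (2026) exclude all constant ratios below 2 under Almost-ETH. Approximation schemes exist for a constant number of machine types (Bonifaci and Wiese 2012, Jansen and Maack 2019), but every door of a cross-dock may be its own type. A linear order on the machines is not enough, since scheduling with interval restrictions has no scheme unless P = NP (Maack and Jansen 2020, Maack, Pukrop, and Rasmussen 2022).

The closest geometric result is the scheme of Ahmadian et al. (2018) for minimum-load $k$-facility location on a line. They also choose which facilities to open, which we do not. Their clients correspond to trailers with one shipment, and their model has no arrival times or workers.

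**Techniques.** We use dual approximation (Hochbaum and Shmoys 1987), the standard removal of a band of medium jobs, the wrap-around rule of McNaughton (1959), and dynamic programming over a dissection (Arora 1998). Counting monotone sequences to keep a multiscale state small is an idea of Ahmadian et al. (2018). Our shrinking of processing intervals resembles the optimistic mapping of Ojha and Erera.

The lower bound borrows private loads and jobs of nearly equal size from the interval-restriction reductions cited above. Its use of one channel per length scale was suggested by the quasi-polynomial bounds for hyperbolic graphs of Kisfaludi-Bak (2020).

## 3. Trailer Scheduling on a Dock with Few Walls

### 3.1. Problem Description

Let $U$ be the set of unloading doors, $L$ the set of loading doors, and $I$ a set of $n\ge2$ trailers. Round-trip travel times $\tau$ form a metric on $U\cup L$. Trailer $i$ arrives at time $r_i\ge0$, has docking time $h_i\ge0$, and carries $n_{i\ell}$ shipments for door $\ell$. Put $w_i=\sum_\ell n_{i\ell}\ge1$ and $W=\max_i w_i/\min_i w_i$. The *work* of trailer $i$ at door $u$ is

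$$\rho_i(u)=h_i+\sum_{\ell\in L}n_{i\ell}\,\tau_{u\ell}>0. \tag{1}$$

A crew of $m\in\{1,\dots,K\}$ workers unloads it without interruption in time $\rho_i(u)/s_m$, its *duration*. The speeds $0=s_0<s_1=1<\dots<s_K$ form a concave sequence, so $s_m\le m$. No trailer starts before it arrives, and a door holds one trailer at a time. At most $Q$ workers are busy at any time, and we may assume $K\le Q$.

All data are rational. Ojha and Erera use $s_m=m^{1/\kappa}$ with $\kappa\ge1$, which concave rational speeds approximate arbitrarily well. Unlike them, we do not round durations to integers.

If loading door $\ell$ has a deadline $d_\ell$, its *violation* is the amount by which the last trailer with a shipment for $\ell$ finishes after $d_\ell$, or zero if none does.

**Definition 1** *A $(b,\Lambda)$-layout is a partition of $U$ into at most $b$ walls, together with coordinates $x_u\ge0$, such that*

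- *$|x_u-x_v|\le\tau_{uv}$ for all $u,v\in U$, and*
- *$\tau_{uv}\le\Lambda|x_u-x_v|$ whenever $u$ and $v$ are on the same wall.*

Suppose that the unloading doors lie on $b$ straight walls, and that travel time is at least Euclidean distance, with equality along each wall. Some direction makes an angle of at least $\pi/2b$ with every wall normal. Projecting onto a rational approximation of it gives a $(b,2b)$-layout. This covers the I, L, T, H and X shapes of Bartholdi and Gue (2004), with straight-line, rectilinear or shortest interior routes. Door spacing and the positions of the loading doors are unrestricted.

### 3.2. Main Results

**Theorem 1** *Fix $\varepsilon>0$, $K$, $b$ and $\Lambda$. Given an instance with a $(b,\Lambda)$-layout, a deterministic algorithm finds a feasible schedule whose makespan is at most $1+\varepsilon$ times the optimum. Its running time is $n^{O(\log 2W)}$ times a polynomial in the input length.*

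**Proof** See Appendix 7.6.

**Corollary 1** *Let $d=\max_\ell d_\ell$. Under the assumptions of Theorem 1, and with a time bound of the same form, the following hold.*

1. *If all $r_i=0$, one can find a schedule whose largest violation is at most $z^*+\varepsilon(d+z^*)$, where $z^*$ is the least possible largest violation.*
2. *Let arrival times be arbitrary, and suppose that $\rho_i(u)\ge\delta d$ for all $i,u$ and a fixed $\delta>0$. Then one can either certify that no schedule meets all deadlines, or find a schedule in which each door $\ell$ has violation at most $\varepsilon d_\ell$.*

**Proof** See Appendix 7.6.

**Theorem 2** *Let $N$ be the total number of doors and shipments. Unless ETH fails, no algorithm with running time $N^{o(\log N)}$ approximates makespan within a factor $1+2^{-58}$. This holds even if all doors lie on one line, the unloading doors are equally spaced, $K=1$, $Q=|U|$, and all $r_i=h_i=0$.*

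**Proof** See Section 5 and Appendix 7.7.

Since $n,W\le N$, the exponent in Theorem 1 cannot be improved to $o(\log W)$ under ETH.

Two restrictions in Theorem 1 are explained by known results. First, some assumption on the layout is necessary. Deciding whether unrelated machines with processing times in $\{1,2,3\}$ admit makespan 2 is NP-complete (Lenstra, Shmoys, and Tardos 1990). Give each job one shipment for its own loading door, use the processing times as its distances to $U$, and set all other distances to 2. The result is a metric instance with $W=1$.

Second, the sum of violations is hard for a reason unrelated to geometry. With one unloading door, equal works and zero deadlines, it is the bipartite case of $1|\mathrm{prec}|\sum w_jC_j$. That case is as hard to approximate as the general one (Woeginger 2003). It has no polynomial-time scheme unless NP has randomized subexponential algorithms (Ambühl, Mastrolilli, and Svensson 2007).

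## 4. Solution Methodology

Section 4.1 replaces schedules by *plans*, in which each door follows one of constantly many calendars. Section 4.2 converts plans back to schedules. Section 4.3 finds a plan by dynamic programming along the walls, and Section 4.4 assembles the algorithm.

Throughout, $\varepsilon\le1/16$ is a power of two, and time is scaled so that the target makespan is 1.

### 4.1. A Relaxation with Finitely Many Calendars

Let $\Pi$ be the largest power of two with $\Pi\le\varepsilon^2/(5K)$. Divide $[0,1)$ into *periods* of length $\Pi$, and divide these into *slots* of length $\Delta$. Here $\Delta$ is a power of two that will depend only on the fixed parameters.

A *calendar* $\Gamma$ consists of disjoint *blocks*, each an interval made of whole slots. A block is either a *solo* block with a crew $m\le K$, or a *batch* block with crew $K$. A batch block lies inside one period, and each period has at most one. Slots outside the blocks are *open*, and the calendar gives each of them a *rate* $y\in\{1,1+\varepsilon,1+2\varepsilon,\dots\}\cap[1,s_K]$.

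Each trailer will receive a door and one of the following *kinds*. The last three are called *fluid*.

| Kind $q$ | Start | Limit $\beta_q$ | Capacity $\mathrm{cap}_\Gamma(q)$ |
|---|---|---|---|
| solo $(B,m)$ | start of $B$ | $s_m\lvert B\rvert$ | 1 if $\Gamma$ has this solo block, else 0 |
| batch in period $c$ | start of $c$ | $\varepsilon\Pi$ | $s_K\lvert B\rvert$ if $\Gamma$ has a batch block $B\subseteq c$, else 0 |
| slot $S$ | start of $S$ | $\varepsilon\Delta$ | $y\Delta$ if $S$ is open with rate $y$, else 0 |
| tail | 1 | $5K\varepsilon$ | $5K\varepsilon$ |

Let $\hat r_i$ be $r_i$ rounded down to a multiple of $\Pi$. A kind is *permitted* for $i$ if its start is at least $\hat r_i$.

Let $\varphi:[0,s_K]\to[0,K]$ be the piecewise linear function with $\varphi(s_m)=m$. It is convex, and it gives the average crew needed to sustain a rate. The function $\psi(y)=\varphi(y)-y$ is nondecreasing and vanishes on $[0,1]$.

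**Definition 2** *A $\zeta$-plan gives each door a calendar, and each trailer $i$ a door $u$ and a kind $q$. The size of $i$ is $\rho_i(u)/\zeta$. The following must hold.*

- *(P0) Every solo trailer has work at least $\Delta$.*
- *(P1) Every trailer has a permitted kind $q$ and size at most $\beta_q$.*
- *(P2) At each door, the number of trailers of each solo kind, and the total size of each fluid kind, are at most the capacity.*
- *(P3) For each slot $S$,*
$$\sum_{\text{blocks covering }S}\text{crew}\;+\;\frac{\text{total size of kind }S}{\Delta}\;+\sum_{\text{doors open in }S}\psi(\text{rate})\;\le\;Q.$$
- *(P4) Batch trailers have total size at most $\varepsilon Q$, and tail trailers have total size at most $5K\varepsilon Q$.*

*A loose $\zeta$-plan omits (P0). It may also exceed each fluid capacity, even a zero capacity, by $2\beta_q$.*

**Lemma 1** *There is a constant $E=E(\varepsilon,K)$ with the following property. If a schedule of makespan at most 1 exists, then a $(1+2\varepsilon)$-plan exists with $\Delta=\Pi^{2e+1}$ for some $1\le e\le E$.*

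**Proof** See Appendix 7.1.

The difficulty is that, for any slot length, some doors may be filled with trailers of about that length. The proof gives those doors their own crews, and obtains the workers by postponing a little work elsewhere.

### 4.2. Constructing a Schedule from a Plan

**Lemma 2** *For $\zeta\ge1$, a loose $\zeta$-plan can be converted in polynomial time to a feasible schedule of makespan at most $\zeta(1+35K\varepsilon)$.*

**Proof** See Appendix 7.2.

### 4.3. Finding a Plan

In this section and its proofs, $O(\cdot)$ hides dependence on $\varepsilon,K,b,\Lambda$ and $\Delta$. Set $\zeta=(1+\varepsilon)^2(1+2\varepsilon)(1+3\varepsilon)\le2$.

Divide all $w_i$ by their minimum, and multiply $\tau$ and $x$ by the same number. Then $w_i\in[1,W]$, and $f_i(u)=\rho_i(u)/w_i$ is a nonnegative constant plus an average of distances from $u$. Hence

$$|f_i(u)-f_i(v)|\le\tau_{uv}\le f_i(u)+f_i(v). \tag{2}$$

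We assume for now that

$$f_i(u)\ge\varepsilon/(2nW)\quad\text{for all } i,u. \tag{3}$$

Let $u_i$ minimize $f_i$, and put $\sigma_i=f_i(u_i)$.

**Cells.** Let $A=\lceil(2\Lambda+3)/\varepsilon\rceil$ and $D=6A$. Let $\lambda_0$ be the largest power of two with $A\lambda_0\le\varepsilon/(2nW)$, and put $\lambda_k=2^k\lambda_0$. Let $H$ be the largest $k$ with $\lambda_k\le K$, so that $H=O(\log nW)$.

The intervals $[z\lambda_k,(z+1)\lambda_k)$, $z\in\mathbb Z$, have *level* $k$. Those that contain door coordinates form a tree, which we root at a level of at least $H$. A *cell* $C$ is the nonempty set of doors of one wall in one interval $J(C)$. Its children are the cells one level lower that it contains. Cells of different levels are treated as distinct, and $C'\preceq C$ means that $C'$ is $C$ or a descendant of $C$. We write $J+j$ for the interval $j$ positions to the right of $J$.

**Estimates.** Call a number *short* if it equals $z2^t$ for integers $z,t$ with $1/\varepsilon\le z<2/\varepsilon$. Rounding up to a short number costs a factor of at most $1+\varepsilon$. Let $\tilde w_i$ be $w_i$ rounded in this way.

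For a cell $C$ of level $k\le H$, let $C_i$ be the level-$k$ cell containing $u_i$. Define $\tilde f_i(C)$ by rounding the following value up to a multiple of $\lambda_k$:

$$\begin{cases}\max_{u\in C}f_i(u)&\text{if }\sigma_i>\lambda_k,\\[2pt] \lambda_k+\max_{v\in C_i,\,u\in C}\tau_{vu}&\text{if }\sigma_i\le\lambda_k.\end{cases}$$

The *estimated work* is $\tilde\rho_i(C)=\tilde w_i\tilde f_i(C)$. Cell $C$ is *usable* for $i$ if $\tilde f_i(C)\le3A\lambda_k$.

**Types.** Trailer $i$ is *active* at level $k\le H$ if $\sigma_i\le3A\lambda_k$. Its level-$k$ *type* then records

- its permitted kinds, the value $\tilde w_i$ and the cell $C_i$, and
- its usable cells of level at least $k$, with their estimates.

This type belongs to the interval $J(C_i)$. It determines the type at the next level, which we write as $\alpha'\to\alpha$.

**Lemma 3** *Let $C$ be a cell of level $k\le H$, and let $u\in C$.*

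1. *$f_i(u)\le\tilde f_i(C)\le f_i(u)+\varepsilon A\lambda_k$.*
2. *If $C$ is usable for $i$, then $i$ is active at level $k$, and its type belongs to $J(C)+j$ for some $|j|\le D$.*
3. *Each interval has $O(\log 2W)$ types.*

**Proof** See Appendix 7.3.

**The model.** Let $n_\alpha$ count the trailers of type $\alpha$ that first become active at the level of $\alpha$. We use the following nonnegative variables, of which the first three are integers.

- $N_{C\Gamma}$ counts the doors of $C$ with calendar $\Gamma$.
- $v_{\alpha Cq}$ counts the trailers of type $\alpha$ sent with kind $q$ to a cell $C$ of the same level. It exists only if $C$ is usable, $q$ is permitted and $\tilde\rho_\alpha(C)\le\zeta\beta_q$.
- $p_\alpha$ counts the trailers of type $\alpha$ passed to the next level.
- $R_{Cjq}$ is the *reservation* that cell $C$ holds for interval $J(C)+j$. It exists for $|j|\le D$ at levels up to $H$.
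- $\bar R_{Cq}$ and $V_{Jq}$ are running totals.

For solo $q$, put $a_{\alpha Cq}=1$ and $\mathrm{cap}^+_\Gamma(q)=\mathrm{cap}_\Gamma(q)$. For fluid $q$, put $a_{\alpha Cq}=\tilde\rho_\alpha(C)$ and $\mathrm{cap}^+_\Gamma(q)=\zeta(\mathrm{cap}_\Gamma(q)+\beta_q)$. In Model (4), $C'$ and $J'$ range over children.

$$p_\alpha=n_\alpha+\sum_{\alpha'\to\alpha}p_{\alpha'}-\sum_{C,q}v_{\alpha Cq},\qquad p_\alpha=0\text{ at level }H \tag{4a}$$

$$\sum_{\alpha\text{ in }J(C)+j}a_{\alpha Cq}v_{\alpha Cq}\le R_{Cjq} \tag{4b}$$

$$N_{C\Gamma}=\sum_{C'}N_{C'\Gamma}\text{ above level }0,\qquad\sum_\Gamma N_{C\Gamma}=|C|\text{ at level }0 \tag{4c}$$

$$\bar R_{Cq}=\sum_{C'}\bar R_{C'q}+\sum_jR_{Cjq}\le\sum_\Gamma N_{C\Gamma}\,\mathrm{cap}^+_\Gamma(q) \tag{4d}$$

$$V_{Jq}=\sum_{J'}V_{J'q}+\sum_{\alpha\text{ in }J}\sum_Ca_{\alpha Cq}v_{\alpha Cq} \tag{4e}$$

At the root $J$ we also impose (P3) and (P4), using the calendar counts and the total sizes $V_{Jq}/\zeta$. The model is declared infeasible if some trailer is not active at level $H$.

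**Regular reservations.** Up to $\Theta(H)$ reservations cross each endpoint of an interval. Rounding them independently would leave superpolynomially many combinations, so we impose more structure.

The *rank* of a point $y\in\lambda_0\mathbb Z$ is the largest $t\le H$ with $y\in\lambda_t\mathbb Z$. A cell $C$ of level $k\le H$ *flanks* $y$ if $\mathrm{rank}(y)\ge k$ and the distance from $y$ to $J(C)$ lies in $[\lambda_k,D\lambda_k]$. Let $g(C)$ be the largest value of $\mathrm{rank}(y)-k$ over the points that $C$ flanks. With $\nu=\lceil\log_2(D+2)\rceil$, put

$$\xi_{Cq}=\frac{\beta_q\,|C|\,(1+g(C))}{(2D+1)(2\nu+1)(H+1)}.$$

A solution of Model (4) is *regular* if it has the following three properties.

**Property 1** *Solo reservations are integers in $[0,n]$, and they vanish at levels with $\lambda_k<\Delta/(6AW)$.*

**Property 2** *Each fluid reservation $R_{Cjq}$ is a short number in $[\xi_{Cq},4K|C|]$.*

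**Property 3** *Fluid reservations satisfy $R_{Cjq}\ge\varepsilon R_{C'jq}$ for each child $C'$ of $C$.*

**Lemma 4** *If a $(1+2\varepsilon)$-plan exists, then Model (4) has a regular solution. Any solution of Model (4) yields a loose $\zeta$-plan in polynomial time.*

**Proof** See Appendix 7.4.

**Lemma 5** *If Model (4) has a regular solution, then some solution can be found in time $n^{O(\log 2W)}$ times a polynomial in the input length.*

**Proof** See Appendix 7.5.

Lemmas 3–5 hold for any rule that specifies the permitted kinds of each trailer.

### 4.4. The Approximation Scheme

Let $T_0=\max_i\bigl(r_i+\min_u\rho_i(u)/K\bigr)$. No schedule finishes before $T_0$. Unloading the trailers one at a time after the last arrival finishes by $(nK+1)T_0$.

**Algorithm 1** For each $T=(1+\varepsilon)^tT_0\le2(nK+1)T_0$ with $t=0,1,\dots$, and each $e=1,\dots,E$:

1. Add $\varepsilon T/n$ to every original docking time, and rescale time so that $(1+\varepsilon)T$ becomes 1.
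2. Build Model (4) with $\Delta=\Pi^{2e+1}$ and apply Lemma 5.
3. If a solution is found, convert it to a schedule by Lemmas 4 and 2. Undo the scaling and the padding.

Return the best schedule found.

## 5. A Construction for the Lower Bound

The algorithm keeps $O(\log 2W)$ exact counts at each cut of the wall. We now show that a dock can carry logarithmically many counts, one at each length scale.

Under ETH, 1-in-3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$. This follows from sparsification (Impagliazzo, Paturi, and Zane 2001) and the linear-size reduction of Schaefer (1978). Take such a formula with $v\le3M$ variables, and put $k=\lceil\sqrt M\rceil$. Split the clauses into groups $r=0,\dots,k-1$ of at most $k$ clauses each.

For variable $j$ and value $y\in\{0,1\}$, let $a_{jyr}<4^k$ have one base-4 digit for each clause of group $r$. The digit is the number of literals of that clause made true by this value. Let $t_r$ have digit 1 for every clause of the group. Also put $a_{j,y,k+r}=4^k-a_{jyr}$ and $t_{k+r}=v4^k-t_r$. A clause has at most three true literals, so no carries occur. An assignment $(y_j)$ is therefore a solution exactly when

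$$\sum_j a_{j,y_j,r}\ge t_r\qquad(0\le r<2k). \tag{5}$$

**Doors.** Let $P$ be the least power of two with $P\ge8v4^k$. Place unloading doors at $0,1,\dots,2v4^kP-1$, and divide them into *segments* of $P$ consecutive doors, indexed from 0. An *$r$-segment* has index congruent to $2^r$ modulo $2^{r+1}$.

Each variable owns $2\cdot4^k$ consecutive segments. Their left half represents the value 0, and their right half the value 1. Each half contains an $r$-segment for every $r<2k$.

**Nets.** A *net* is a set of doors with a *weight* and a *demand*. In a *marking*, each net marks as many of its doors as its demand. The marking is *valid* if the total weight of the marks on each door is at most its *tolerance*, which is 2 at even positions and 1 at odd positions. There are two families of nets.

- *Links.* Within the range of a variable, each two consecutive even positions form a net of demand 1. The weights of these links alternate between 1 and 2. The *middle link* joins the two halves. A door is *eligible* if it lies in two links and the one toward the middle has weight 2. Each segment has at least $P/4-1\ge4^k$ eligible doors.
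- *Counter nets.* In the first $r$-segment of the half representing value $y$ of variable $j$, designate $a_{jyr}$ eligible doors as *absorbers*. In every $r$-segment except the last one on the wall, designate $t_r$ odd positions as *relays*. Each $r$-segment has a net of weight 1 and demand $t_r$. It consists of the segment's absorbers and relays, together with the relays of the preceding $r$-segment.

Each door lies in at most three nets, and no demand exceeds the size of its net.

Give each net a *span*, which is an interval with half-integer endpoints that contains its doors. Use length 4 for links and length $2^{r+2}P$ for the nets of counter $r$. Appendix 7.7 shows that valid markings correspond to solutions of (5), and realizes each net by trailers whose shipments go to the two ends of its span.

## 6. Conclusion and Future Directions

With a fixed number of walls, bounded crews and bounded trailer capacity, the makespan of a cross-dock can be approximated arbitrarily well in polynomial time. Without the capacity bound, quasi-polynomial time is sufficient and, under ETH, necessary.

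Two questions remain open. The first is whether arrival times and deadlines can be handled together without the lower bound on work in Corollary 1. The second is whether refining door positions along with time points, as our cells suggest, can improve dynamic discretization discovery in practice.

## References

Ahmadian S, Behsaz B, Friggstad Z, Jorati A, Salavatipour MR, Swamy C, 2018 *Approximation algorithms for minimum-load k-facility location.* ACM Transactions on Algorithms 14(2).

Ambühl C, Mastrolilli M, Svensson O, 2007 *Inapproximability results for sparsest cut, optimal linear arrangement, and precedence constrained scheduling.* FOCS.

Arora S, 1998 *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems.* Journal of the ACM 45(5).

Azar Y, Panigrahi D, Vardi O, 2026 *Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan.* arXiv:2612.30711.

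Bartholdi JJ, Gue KR, 2004 *The best shape for a crossdock.* Transportation Science 38(2).

Bonifaci V, Wiese A, 2012 *Scheduling unrelated machines of few different types.* arXiv:1205.0974.

Boysen N, Briskorn D, Tschöke M, 2013 *Truck scheduling in cross-docking terminals with fixed outbound departures.* OR Spectrum 35(2).

Deppert MA, Jansen K, Maack M, Pukrop S, Rau M, 2022 *Scheduling with many shared resources.* arXiv:2210.01523.

Grigoriev A, Sviridenko M, Uetz M, 2007 *Machine scheduling with resource dependent processing times.* Mathematical Programming 110.

Hochbaum DS, Shmoys DB, 1987 *Using dual approximation algorithms for scheduling problems: theoretical and practical results.* Journal of the ACM 34(1).

Impagliazzo R, Paturi R, Zane F, 2001 *Which problems have strongly exponential complexity?* Journal of Computer and System Sciences 63(4).

Jansen K, Maack M, 2019 *An EPTAS for scheduling on unrelated machines of few different types.* Algorithmica 81.

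Jansen K, Maack M, Rau M, 2019 *Approximation schemes for machine scheduling with resource (in-)dependent processing times.* ACM Transactions on Algorithms 15(3).

Kisfaludi-Bak S, 2020 *Hyperbolic intersection graphs and (quasi)-polynomial time.* SODA.

Lenstra JK, Shmoys DB, Tardos É, 1990 *Approximation algorithms for scheduling unrelated parallel machines.* Mathematical Programming 46.

Maack M, Jansen K, 2020 *Inapproximability results for scheduling with interval and resource restrictions.* STACS.

Maack M, Pukrop S, Rasmussen AR, 2022 *(In-)approximability results for interval, resource restricted, and low rank scheduling.* arXiv:2203.06171.

McNaughton R, 1959 *Scheduling with deadlines and loss functions.* Management Science 6(1).

Ojha R, Erera A, *Cross-dock trailer scheduling with workforce constraints: a dynamic discretization discovery approach.* Manuscript, Georgia Institute of Technology.

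Schaefer TJ, 1978 *The complexity of satisfiability problems.* STOC.

Tadumadze G, Boysen N, Emde S, Weidinger F, 2019 *Integrated truck and workforce scheduling to accelerate the unloading of trucks.* European Journal of Operational Research 278(1).

Woeginger GJ, 2003 *On the approximability of average completion time scheduling under precedence constraints.* Discrete Applied Mathematics 131(1).

## 7. Appendix

### 7.1. Proof of Lemma 1

Put $\gamma=2^{-1/\Pi}/K$, $E=\lceil1/(\Pi\gamma\varepsilon)\rceil$ and $\theta_e=\Pi^{2e+2}$. Fix a schedule of makespan at most 1. Every trailer keeps its door.

*Step 1: long trailers.* A trailer is *long* if its duration is at least $2\Pi/\varepsilon$, and *ordinary* otherwise. Give each long trailer a solo block with its original crew, consisting of the periods inside its processing interval.

Let $F_c$ be $Q$ minus the crews of those blocks that contain period $c$. Ordinary trailers use at most $F_c$ workers at every time in $c$.

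*Step 2: the slot length.* Band $e$ consists of the trailers with duration in $[\theta_e,\theta_{e-1})$. Trailers processed entirely within $c$ have total duration at most $\Pi F_c$. Hence fewer than $1/(\gamma\varepsilon)$ bands contribute more than $\gamma\varepsilon\Pi F_c$ to this total.

There are $1/\Pi$ periods, so some band $e\le E$ contributes at most $\gamma\varepsilon\Pi F_c$ in every period $c$. Fix this $e$, and put $\Delta=\Pi^{2e+1}$. Then $\Delta=\Pi\theta_{e-1}$ and $\theta_e=\Pi\Delta$.

Let $X_c$ be the set of doors at which the band-$e$ trailers within $c$ have total duration above $\varepsilon\Pi$. Then $|X_c|\le\gamma F_c$.

*Step 3: freeing workers.* Treat the periods in nondecreasing order of $F_c$. When treating $c$, let $Z_c$ consist of $X_c$ and all doors that have so far sent trailers of total duration at least $\varepsilon$ to the tail.

Consider the remaining ordinary trailers that overlap $c$ at doors outside $Z_c$. Within $c$, they can be staffed by $F_c$ named workers, by assigning free workers in order of start time. Choose $K|Z_c|$ of these workers, and send every trailer served by any of them to the tail.

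The ordinary trailers that overlap $c$ and share a worker, or share a door, have total duration at most $\Pi+4\Pi/\varepsilon\le\varepsilon/K$. So the treatment of $c$ removes total duration at most $\varepsilon|Z_c|$. It follows that

$$|Z_c|\le|X_c|+\sum_{c'\text{ treated earlier}}|Z_{c'}|.$$

By induction and the chosen order, the $j$th period has $|Z_c|\le2^{j-1}\gamma F_c$. In particular $K|Z_c|\le F_c$, so each choice of workers is possible.

This step removes total duration at most $\varepsilon2^{1/\Pi}\gamma Q\le\varepsilon Q$. It removes at most $2\varepsilon$ at any door, since a door is spared once its loss reaches $\varepsilon$. Trailers within $c$ at doors of $X_c$ are untouched. At every time in $c$, the remaining ordinary trailers at doors outside $X_c$ use at most

$$F_c-K|Z_c|+K|Z_c\setminus X_c|=F_c-K|X_c| \tag{6}$$

workers.

*Step 4: the rest of the tail.* Send three more classes to the tail:

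- trailers of duration below $\theta_0$ that cross a period boundary;
- band-$e$ trailers within a period $c$ at doors outside $X_c$;
- trailers of duration below $\theta_e$, within a period $c$ at doors outside $X_c$, that cross a slot boundary.

A boundary is crossed by at most $Q$ trailers, and by at most one per door. Also $\theta_0/\Pi=\theta_e/\Delta=\Pi\le\varepsilon$. Together with Step 2, this bounds each class by duration $\varepsilon$ per door and $\varepsilon Q$ in total. Work is at most $K$ times duration, so the tail satisfies (P1), (P2) and (P4).

*Step 5: blocks.* For $u\in X_c$, reorder the trailers processed within $c$ at $u$ so that those of duration below $\theta_0$ run back to back. They fill an interval longer than $\varepsilon\Pi$. Give them the batch kind of $c$, and let the slots inside this interval form the batch block. Each has work at most $K\theta_0\le\varepsilon\Pi$. The total batch work is at most $\sum_cK\Pi|X_c|\le\varepsilon Q$.

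Give each unassigned trailer of duration at least $\theta_{e-1}$ a solo block with its original crew, consisting of the slots inside its current processing interval.

Every block, including those of Step 1, retains at least a fraction $1-\varepsilon$ of the interval it came from. Since $1/(1-\varepsilon)\le1+2\varepsilon$, the solo limits and batch capacities are respected. The blocks at each door are disjoint, and (P0) holds.

*Step 6: slots.* Every trailer still unassigned has duration below $\theta_e$ and lies within a slot $S\subseteq c$ at a door outside $X_c$. Give it kind $S$. The slot is open at that door, and the trailer's work is at most $K\theta_e\le\varepsilon\Delta$.

For a door $u$ open in $S$, let $Y_u\le s_K\Delta$ be its work of kind $S$. Choose the largest allowed rate $y_u\le\max\{1,Y_u/\Delta\}$. Then $Y_u\le(1+\varepsilon)y_u\Delta$, which gives (P2). Moreover,

$$Y_u/\Delta+\psi(y_u)\le\varphi(Y_u/\Delta).$$

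By Jensen's inequality, the right side is at most the average number of workers used by these trailers during $S$. So by (6), the open slots and the ordinary solo blocks at doors outside $X_c$ contribute at most $F_c-K|X_c|$ to (P3). Doors of $X_c$ contribute at most $K|X_c|$, and long trailers contribute $Q-F_c$. This proves (P3).

Finally, no trailer's kind starts before the period in which the trailer originally started. All kinds are therefore permitted. □

### 7.2. Proof of Lemma 2

We first build a schedule that treats sizes as works and $\hat r_i$ as arrival times.

At each door and for each batch or slot kind $q$, move trailers to the tail until the capacity is met. This moves size at most $3\beta_q$, and hence at most $6\varepsilon$ per door. By (P4), the moved batch trailers have total size at most $\varepsilon Q$.

A door that moves trailers of slot kind $S$ either has a block covering $S$, or had size above $\Delta$ in $S$. By (P3) there are at most $Q$ such doors. The moved slot trailers thus have total size at most $3\varepsilon Q$.

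Run the solo and batch trailers in their blocks. In a slot $S$, let $Q'$ be the number of workers not assigned to blocks. For an open door $u$ with remaining size $Y_u$, put $\mu_u=\varphi(Y_u/\Delta)$. Since $\psi$ is nondecreasing, (P3) gives $\sum_u\mu_u\le Q'$.

Give $u$ a crew of $\lfloor\mu_u\rfloor$ throughout $S$, and one more worker for a shift of length $(\mu_u-\lfloor\mu_u\rfloor)\Delta$. This processes exactly $Y_u$. Lay the shifts end to end on the other $Q'-\sum_u\lfloor\mu_u\rfloor$ workers, wrapping to the next worker at the end of $S$. Each shift is shorter than $\Delta$, so its two parts cannot overlap in time.

Process each door's trailers in sequence, and move to the tail any trailer during which the crew size changes. A door loses at most two trailers. It loses any only if $\lfloor\mu_u\rfloor\ge1$ or its shift wraps, and at most $Q'$ doors are of these two sorts. Over all slots, the loss is at most $2\varepsilon$ per door and $2\varepsilon Q$ in total.

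The tail now has size at most $23K\varepsilon$ per door and $11K\varepsilon Q$ in total. From time 1, treat each door's tail as a single task for one worker, and list-schedule these tasks on the $Q$ workers. They finish by time $1+34K\varepsilon$.

Finally, multiply all times by $\zeta$ and add $\Pi$. The resulting schedule is feasible for the true works and arrival times. □

### 7.3. Proof of Lemma 3

A level-$k$ cell has diameter at most $\Lambda\lambda_k$. If $\sigma_i>\lambda_k$, part 1 follows from (2), with error at most $(\Lambda+1)\lambda_k$.

If $\sigma_i\le\lambda_k$, then (2) gives $|f_i(u)-\tau_{u_iu}|\le\lambda_k$. The maximum in the estimate lies between $\tau_{u_iu}$ and $\tau_{u_iu}+2\Lambda\lambda_k$. So the estimate is at least $f_i(u)$, and it exceeds $f_i(u)$ by at most $(2\Lambda+3)\lambda_k\le\varepsilon A\lambda_k$.

If $C$ is usable, then $\sigma_i\le f_i(u)\le3A\lambda_k$. By (2), $|x_u-x_{u_i}|\le\tau_{u_iu}\le D\lambda_k$. This proves part 2.

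For part 3, there are $O(1)$ sets of permitted kinds, at most $b$ cells, and $O(\log 2W)$ values of $\tilde w_i$. At any level $k'$ with $\lambda_{k'}\ge3A\lambda_k$, we have $\sigma_i\le\lambda_{k'}$, so the estimates there are determined by $C_i$. Only $O(1)$ levels $k'\ge k$ remain. At each of them, part 2 leaves at most $b(2D+1)$ candidate cells, and each is either unusable or has one of $3A$ estimates. □

### 7.4. Proof of Lemma 4

*The lower bounds $\xi$ are affordable.* Fix a door $u$, and let $C_k$ be its level-$k$ cell. Let $y_k$ be a point that attains $g(C_k)$, and let $t_k$ be its rank. Then

$$\lambda_k\le|x_u-y_k|\le(D+1)\lambda_k<\lambda_{k+\nu}.$$

For $k'\ge k+\nu$, this gives $0<|y_k-y_{k'}|<\lambda_{k'+\nu+1}$. Both points are multiples of $\lambda_{\min(t_k,t_{k'})}$, so $\min(t_k,t_{k'})\le k'+\nu$. The integer ranges $(k+\nu,t_k]$ and $(k'+\nu,t_{k'}]$ are therefore disjoint.

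Consequently, $\sum(t_k-k-\nu)\le H$ over the levels in any one residue class modulo $\nu$. Adding the classes gives $\sum_{k=0}^H(1+g(C_k))\le(2\nu+1)(H+1)$. Summing over the doors of a cell $C$ yields

$$\sum_{C'\preceq C}\ \sum_{|j|\le D}\xi_{C'q}\le\beta_q|C|, \tag{7}$$

where only cells of level at most $H$ contribute.

*From a plan to a regular solution.* Keep the calendars and the kinds. Suppose that trailer $i$ is at door $u$. All limits are at most $K$, so $f_i(u)\le\rho_i(u)\le2K$. By (3), there is a level $0\le k\le H$ with $A\lambda_k\le f_i(u)<2A\lambda_k$.

Send $i$ to the level-$k$ cell $C$ containing $u$. By Lemma 3, $C$ is usable and

$$\rho_i(u)\le\tilde\rho_i(C)\le(1+\varepsilon)^2\rho_i(u).$$

Thus $\tilde\rho_i(C)/\zeta$ is at most the size of $i$ in the plan. The required variables $v$ exist, and (4a), (4c), (4e) and the root conditions hold.

Let $G_{Cjq}$ be the left side of (4b). For solo $q$, set $R_{Cjq}=G_{Cjq}$. Then (P2) gives (4d). Property 1 follows from (P0), because $\tilde\rho_i(C)\le6AW\lambda_k$.

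For fluid $q$, work upward from level 0. Let $R_{Cjq}$ be the least short number that is at least

$$G_{Cjq}+\xi_{Cq}+\varepsilon\sum_{\text{children }C'}R_{C'jq}.$$

This gives (4b), Property 3 and the lower bound in Property 2. Summing over all offsets and descendants, and using (7), we obtain

$$\bar R_{Cq}\le(1+\varepsilon)\Bigl(\sum_{C'\preceq C}\sum_jG_{C'jq}+\beta_q|C|+\varepsilon\bar R_{Cq}\Bigr).$$

By (P2), the double sum is at most $(1+\varepsilon)^2(1+2\varepsilon)\sum_\Gamma N_{C\Gamma}\,\mathrm{cap}_\Gamma(q)$. Since $(1+\varepsilon)/(1-\varepsilon-\varepsilon^2)\le1+3\varepsilon$, constraint (4d) follows. The upper bound in Property 2 follows from (4d), because $\mathrm{cap}^+\le4K$.

*From a solution to a loose plan.* Assign calendars according to the level-0 counts. Going upward through the levels, use (4a) to select the trailers counted by $v$. Each trailer is sent to exactly one cell.

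Treat the cells in increasing order of level. Put each trailer sent to $C$ with kind $q$ at a door of $C$ whose load of that kind, measured by the coefficients $a$, is still below $\mathrm{cap}^+(q)$. Such a door exists by (4b) and (4d), because all load placed so far on doors of $C$ was sent to cells $C'\preceq C$.

Solo capacities are respected. A fluid load ends at most one trailer above $\mathrm{cap}^+$, and so is at most $\zeta(\mathrm{cap}_\Gamma(q)+2\beta_q)$. By Lemma 3, true works are at most estimated works. Hence (P1), the loose form of (P2), (P3) and (P4) all hold. □

### 7.5. Proof of Lemma 5

Assign each constraint to an interval. Constraints (4a) and (4b) go to the interval of their types, (4c) and (4d) go to $J(C)$, and (4e) goes to $J$. Discard the constraints (4b) whose interval contains no door, since they are vacuous.

Call a variable *shared at $J$* if it occurs in constraints both inside and outside the subtree of $J$. These variables fall into four groups, whose possible values in a regular solution we now count.

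1. There are $O(1)$ variables $N$, $\bar R$ and $V$ at $J$, each with $(nW|U|)^{O(1)}$ possible values. Indeed, $V$ is a multiple of $\varepsilon\lambda_0$ and is at most $2Kn$. By Property 2, $\bar R$ is a multiple of a fixed power of two of order $1/(H+1)$, and by (4d) it is at most $4K|U|$.
2. There are $O(\log 2W)$ variables $p_\alpha\in\{0,\dots,n\}$.
3. There are $O(1)$ solo reservations per level that cross an endpoint of $J$. By Property 1 and $\lambda_H\le K$, they can be nonzero at only $O(\log 2W)$ levels.
4. The remaining variables are the fluid reservations that cross an endpoint of $J$.

We claim that the vector of group 4 lies in a list of size $(nW|U|)^{O(1)}$ that can be enumerated in advance. Let $t$ be the smaller of $H$ and the level of $J$. An endpoint $y$ of $J$ has rank at least $t$. A reservation in group 4 that crosses $y$ belongs to a cell of level $k\le t$ whose interval is within distance $D\lambda_k$ of $y$. There are $O(1)$ such cells per level. Each one either flanks $y$ or has $y$ as an endpoint of its interval.

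A cell that flanks $y$ has $g(C)\ge t-k$. By Property 2, each of its reservations has $O\bigl((H+1)/(1+t-k)\bigr)$ possible values. Since

$$\prod_{k=0}^t\frac{H+1}{1+t-k}=\frac{(H+1)^{t+1}}{(t+1)!}\le\exp(H+1),$$

the flanking cells contribute $2^{O(H)}$ combinations.

For a fixed wall and a fixed side of $y$, the cells whose intervals end at $y$ form a chain of children and parents. Fix also $j$ and $q$. By Property 3, the numbers $\varepsilon^{-k}R_{Cjq}$ are nondecreasing along this chain. They are short, and they lie between $\Omega(1/(H+1))$ and $4K|U|\varepsilon^{-H}$. That range contains $O(H+\log|U|)$ short numbers, so there are $2^{O(H+\log|U|)}$ such sequences. There are $O(1)$ chains, and $H=O(\log nW)$. This proves the claim.

Now restrict every variable to its finite range: the one described above, the one given by Property 1 or 2, or $\{0,\dots,n\}$ for $v$. Working upward, store for each $J$ all values of its shared variables that extend to a solution of the constraints in its subtree. We require the group 4 vector to be in its list at every interval of that subtree, and we keep one extension for each entry.

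To fill the table of $J$, try every choice of entries for its at most two children that agree on common variables. For each choice, try all values of the other variables in the constraints of $J$. These are $O(\log 2W)$ integers in $[0,n]$ and $O(1)$ variables with $(nW|U|)^{O(1)}$ values.

Any entry at the root gives a solution of Model (4), and any regular solution gives an entry at the root. The tree has polynomially many intervals. Each takes time $n^{O(\log 2W)}(nW|U|)^{O(1)}$, apart from polynomial overhead for arithmetic. Since $W\le n^{\log_2W}$, the stated bound follows. □

### 7.6. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Algorithm 1 tries some $T$ with $\mathrm{OPT}\le T\le(1+\varepsilon)\mathrm{OPT}$. Padding increases each duration by at most $\varepsilon T/n$. Take an optimal schedule, and delay the $j$th trailer in order of start time by $(j-1)\varepsilon T/n$.

Processing intervals that were disjoint remain disjoint after padding. Trailers that now run simultaneously therefore overlapped pairwise before, and so had a time in common. Hence the padded schedule is feasible, and its makespan is at most $(1+\varepsilon)T$.

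After rescaling, every work is at least $\varepsilon/(2n)$, so (3) holds. For the value of $e$ given by Lemma 1, Lemmas 4, 5 and 2 produce a schedule of makespan at most

$$(1+\varepsilon)^2\zeta(1+35K\varepsilon)\,\mathrm{OPT}.$$

This factor tends to 1 with $\varepsilon$, so running the algorithm with a smaller constant gives the required accuracy. There are $O(\log n)$ trials, and Lemma 5 bounds the time of each. □

*Corollary 1.* Let $\bar d_i=\min\{d_\ell:n_{i\ell}>0\}$, and let $C_i$ be the completion time of trailer $i$.

For part 1, the largest violation is the positive part of $\max_i(C_i+d-\bar d_i)-d$. Reverse time about $T$. This matches the schedules with $\max_i(C_i+d-\bar d_i)\le T$ to the schedules with makespan at most $T$ and arrival times $d-\bar d_i$. The optimal $T$ is at most $d+z^*$, so Theorem 1 gives the claim.

For part 2, scale $d$ to 1 and assume $\varepsilon\le\delta$, so that (3) holds. Choose a constant power of two $\Delta\le\min\{\Pi,\varepsilon\delta/(2K)\}$. Permit for trailer $i$ only the solo kinds $(B,m)$ with $B\subseteq[r_i,\bar d_i]$.

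Suppose that some schedule meets all deadlines. Every duration is at least $\delta/K$. Shrinking each processing interval to the slots inside it, and setting all rates to 1, gives a $(1+2\varepsilon)$-plan. Lemmas 4 and 5 then find a loose $\zeta$-plan. Thus a failure to find one certifies that no schedule meets all deadlines.

Any loose plan found uses only solo kinds. Stretching its blocks by the factor $\zeta$ gives a feasible schedule with $C_i\le\zeta\bar d_i$. Since $\zeta$ tends to 1 with $\varepsilon$, the claim follows. □

### 7.7. Proof of Theorem 2

*A valid marking exists exactly when (5) has a solution.* Take a valid marking. No door bears two link marks, since their weights sum to 3. If a middle link marks its right door, then every link to its right in that variable's range does the same. Every absorber of the right half then bears a mark of weight 2, and no counter net can mark it. Set $y_j=0$ in this case. Otherwise the left half is blocked in the same way, and we set $y_j=1$.

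If there are $z$ $r$-segments, their nets place $zt_r$ marks. Their relays accept at most $(z-1)t_r$. At least $t_r$ marks therefore fall on absorbers in the chosen halves, which gives (5).

Conversely, take a solution of (5). Let all links of variable $j$ mark to the right if $y_j=0$, and to the left otherwise. The absorbers in the chosen halves then bear weight 1 only. For each $r$, select $t_r$ of them from the $r$-segments.

The net of an $r$-segment marks its own selected absorbers. It marks as many of the preceding relays as there are selected absorbers in earlier $r$-segments, and as many of its own relays as there are in later ones. Every net places $t_r$ marks, and every group of $t_r$ relays receives exactly $t_r$ marks. Placing these on distinct relays gives a valid marking.

*Coloring the nets.* Order the nets by nondecreasing span length. The *doubled span* of a net has the same center as its span and twice the length. A net *conflicts* with each later net that has a door in its doubled span.

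The doubled span of a link contains at most 8 doors, so a link conflicts with at most 24 later nets. The doubled span of a net of counter $r$ meets at most $2^{r+3}+1$ segments, of which at most 9 have index divisible by $2^r$. Later nets have doors only in such segments, and a segment has doors of at most two counter nets. This gives at most 18 conflicts.

Coloring greedily from last to first, we obtain colors $\chi\in\{1,\dots,25\}$ in which conflicting nets differ. In particular, nets that share a door have different colors.

*The trailers.* Put $B_\chi=4^{27}+4^\chi$ and $G=8\cdot4^{27}=2^{57}$. A net of color $\chi$ has as many trailers as doors. Each has *base size* $B_\chi$ and the span of the net. As many of them as the demand are *heavy*, and their size is the base size plus the weight of the net. The others have size $B_\chi$.

Each door $u$ also has a *filler* trailer, with span $[u-\frac12,u+\frac12]$ and size

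$$G-\mathrm{tolerance}(u)-\sum_{\text{nets containing }u}B_{\text{color}}\;>\;\frac{G+1}{2}.$$

All span lengths are powers of two. Let $l^*$ be the largest. A trailer of size $s$ with a span of length $l$ carries $sl^*/l$ shipments to a loading door at each end of its span. Travel time is distance on the line. In units of $l^*$, its work at door $u$ is

$$s\cdot\max\Bigl\{1,\ \frac{2\,|u-\text{center of span}|}{l}\Bigr\}. \tag{8}$$

The work equals $s$ inside the span, is never less than $s$, and exceeds $2s$ outside the doubled span.

*From a marking to a schedule.* Put each filler at its own door. Put one trailer of each net at each door of that net, with the heavy trailers at the marked doors. If the marking is valid, the makespan is at most $G$.

*From a schedule to a marking.* Suppose that the makespan is below $G+1$. By (8), a filler at any other door would have work at least twice its size, so each filler is at its own door. Sizes are integers, so their sum at each door is at most $G$.

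Base sizes are multiples of 4, and tolerances are below 4. Hence the base sizes at door $u$ sum to at most $\sum_{\text{nets containing }u}B_{\text{color}}$. The two sides have the same total over all doors, so equality holds at every door.

A door lies in at most three nets. The term $4^{27}$ then forces the number of net trailers at the door to equal its number of nets. Uniqueness of base-4 expansions forces their colors to be those of its nets. We may therefore view each door as having one *place* for each of its nets, filled by a trailer of that net's color.

The sizes at each door now sum to at least $G-2$, so no trailer's work exceeds its size by 3 or more. By (8), every trailer lies in its doubled span.

We show by induction along the order that the trailers of each net fill exactly its own places. They occupy places of its color within its doubled span. By the coloring, those places belong to the net itself or to earlier nets. The places of earlier nets are filled by their own trailers, so the net's trailers must take its own places, and their number is exactly right.

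Let each net mark the doors that hold its heavy trailers. The sizes at each door sum to at most $G$, so this marking is valid.

*Conclusion.* The optimal makespan is at most $G$ if the formula has a solution, and at least $G+1$ otherwise. A $(1+2^{-58})$-approximation distinguishes these cases. The instance has $N=2^{\Theta(k)}$ doors and shipments and can be built in time $2^{O(k)}$. A running time of $N^{o(\log N)}$ would thus solve 1-in-3-SAT in time $2^{o(k^2)}=2^{o(M)}$, contradicting ETH. □
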